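# A Square Root Law for the Duality Gap in Amplitude Constrained System Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a quadratic form is maximized under $m$ amplitude constraints, the semidefinite relaxation overestimates the maximum by a factor $O(\log m)$. Megretski proposed to exploit this in a search for quadratic invariants of dynamical systems, and left open whether such an invariant exists whenever some invariant does. This paper gives a sharp quantitative answer for linear time invariant models with $m$ symmetric amplitude constraints and a quadratic cost averaged over infinite time. The worst-case gap, over all state dimensions, is $(4+o(1))\sqrt m$. It survives lifting over any fixed number of steps, even if the lifted programs are solved exactly.

The upper bound comes from a theorem on random processes. The correlation function of any $m$ jointly stationary signals of unit power is also that of signals bounded by $(2+o(1))m^{1/4}$, and this is best possible. The same holds for symmetric $m$-by-$m$ matrix signals in the operator norm. We also find the order of the worst-case gap for every state dimension, and show that no polynomial time method has a polylogarithmic gap unless P = NP.

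## 1. Introduction

A bound proved for a static optimization problem need not remain useful when its constraints are imposed at every moment of time. This paper studies what becomes of the logarithmic duality gap bound in that situation.

Consider maximizing a quadratic form subject to $|a_k'w|\le1$, $k=1,\dots,m$. Nemirovski, Roos and Terlaky [10] and Megretski [8] showed that the standard relaxation is accurate within a factor $O(\log m)$. Logarithmic bounds also hold for operator norm constraints [14]. For forms without square terms on a cube, the gap is unbounded [5] and of order exactly $\log m$ [1]. Its dependence on the sparsity pattern is studied in [1, 17].

The motivation in [8] was system analysis. A system is described by linear equations and amplitude constraints, and one searches for a quadratic invariant, possibly after grouping several time steps into one. Section 3.2.5 of [8] leaves open whether such invariants can be found whenever an invariant exists. Section 4.2.3 recommends amplitude constraints because their gap is logarithmic, whereas sector constraints typically give a power law.

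On a horizon of length $T$, however, the static theorem gives $O(\log mT)$, which says nothing about infinite time. When the cost is convex and only the inputs are bounded, Nesterov's constant $\pi/2$ [11] applies on every horizon; this is used for input design in [6]. For general models without binary variables we prove the following.

- The worst-case gap on infinite time is $(4+o(1))\sqrt m$ (Theorem 2.3). Lifting by a fixed number of steps does not change this (Theorem 4.1).
- The same constant governs the correlation functions of stationary $\pm1$ processes (Theorem 4.3). This is the stationary version of the Gram matrix question in [8, Section 2.3.3]. For the classical case of one signal, see [7].
- With $n$ states, the worst-case gap is of order $\log m\,\sqrt{u/\log u}$, where $u=4+\min\{m,n\}/\log m$ (Theorem 4.4). Thus it is logarithmic exactly when $n=O(\log m)$.
- Approximation within any fixed power of $\log m$ is NP-hard (Theorem 4.5).

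Gaussian randomization is unsuitable here, since its peaks over infinite time cannot be bounded in terms of $m$. We use about $\sqrt m$ sinusoids with random frequencies. Sampling frequencies from the spectral measure is a standard simulation method [13], and discarding conflicting samples is the alteration method for packing problems [15]. The main work is to choose the sampling law so that the peak is optimal, and to carry out the alteration for non-commuting matrices.

Section 2 formulates the problem and the main theorem. Section 3 proves the upper bound. Section 4 gives the matching examples and the remaining results.

### Notation and Terminology

$S_m$ is the space of real symmetric $m$-by-$m$ matrices with the semidefinite order. A prime denotes transposition and a star Hermitian conjugation. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letter $c_0$ denotes absolute constants which may change from line to line.

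The *correlation function* of a stationary process $(w_t)_{t\in\mathbf Z}$ with finite second moments is $R_t=\mathbf Ew_tw_0'$.

We use operator monotonicity of the square root, and two inequalities obtained by integrating the Gaussian and Bernstein tail bounds in [16]. Let $m\ge2$. If $A_k\in S_m$, $\sum A_k^2\le I$, and $g_k$ are independent standard Gaussian variables, then

$$\mathbf E\Big\|\sum g_kA_k\Big\|^2\le c_0\log m. \tag{1}$$

If $X_k\in S_m$ are independent and centered, $\sum\mathbf EX_k^2\le I$, and $\|X_k\|\le b$, then

$$\mathbf E\Big\|\sum X_k\Big\|^2\le c_0(\log m+b^2\log^2m). \tag{2}$$

## 2. The Dynamic Duality Gap Problem

This section defines the models, their invariants and their relaxation.

### 2.1. Invariants and Relaxation

**2.1.1. Models.** A *model* of order $n$ and size $m$ consists of $n$-by-$d$ matrices $D,F$, a linear map $Y:\mathbf R^d\to S_m$, and a quadratic form $\sigma(w)=w'Pw$ of any signature. A *trajectory* is a bounded sequence $(w_t)_{t\ge0}$ such that

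$$Dw_{t+1}=Fw_t,\qquad \|Y(w_t)\|\le1. \tag{3}$$

The model is *scalar* if $Y$ takes diagonal values, so that (3) contains $m$ constraints $|a_k'w_t|\le1$. The system $x_{t+1}=Ax_t+Bv_t$ corresponds to $w=(x,v)$, $D=[I\ \ 0]$, $F=[A\ \ B]$. The quantity to be estimated is

$$J_*=\sup\ \limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\sigma(w_t),$$

with the supremum taken over all trajectories. The zero trajectory shows that $J_*\ge0$.

**2.1.2. Invariants and Lifting.** A locally bounded function $V$ on $\mathbf R^n$ is an *invariant at level $\gamma$* if

$$\sigma(w)+V(Fw)-V(Dw)\le\gamma\quad\text{whenever }\|Y(w)\|\le1.$$

Summing along a trajectory gives $J_*\le\gamma$. The best level certified by quadratic invariants of the model lifted over $T$ steps is

$$J_T=\inf_V\ \sup\ \frac1T\Big(\sum_{t=1}^T\sigma(w_t)+V(Fw_T)-V(Dw_1)\Big).$$

Here $V$ ranges over polynomials of degree at most two, and the supremum is over all $w_1,\dots,w_T$ satisfying (3). This definition involves no relaxation.

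**2.1.3. Relaxation.** Let $\mathcal Y:S_d\to S_m$ be the linear map with $\mathcal Y(ww')=Y(w)^2$. Put

$$\mathcal W=\{W\ge0:\ DWD'=FWF',\ \mathcal Y(W)\le I\},\qquad \hat J_*=\max_{W\in\mathcal W}\operatorname{tr}[PW].$$

All models are assumed to have $\mathcal W$ bounded. This excludes persistent modes which no constraint detects, and it is automatic if $Y$ is injective.

**Lemma 2.1.** *The number $\hat J_*$ is the infimum of $\operatorname{tr}Z$ over matrices $Z\ge0$ and quadratic forms $V$ such that*

$$\sigma(w)+V(Fw)-V(Dw)\le\operatorname{tr}[ZY(w)^2]\quad\text{for all }w. \tag{4}$$

*Moreover, $J_*\le J_T\le\hat J_*$ for every $T$.*

*Proof.* The two programs are semidefinite duals. Since $\mathcal W$ is bounded, no nonzero $W\ge0$ satisfies both $DWD'=FWF'$ and $\operatorname{tr}\mathcal Y(W)=0$. By separation, some form $s\operatorname{tr}Y(w)^2+V(Dw)-V(Fw)$ is positive definite, and $s$ may be taken positive. So (4) is strictly feasible, and strong duality holds.

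A form $V$ satisfying (4) is an invariant at level $\operatorname{tr}Z$, which gives $J_T\le\hat J_*$. Cutting a trajectory into segments of length $T$ gives $J_*\le J_T$. □

**Lemma 2.2.** (a) *For every $W\in\mathcal W$ there is an orthogonal matrix $U$, equal to the identity on the orthogonal complement of a subspace of dimension at most $2n$, such that $FW^{1/2}=DW^{1/2}U$. For a standard Gaussian vector $g$, the stationary process $w_t=W^{1/2}U^tg$ satisfies $Dw_{t+1}=Fw_t$ and $R_0=W$.*

(b) *Let a square integrable stationary process have bounded sample paths and satisfy $Dw_{t+1}=Fw_t$. If $q=\sup_t\|Y(w_t)\|$ is square integrable, then $\mathbf E\sigma(w_0)\le J_*\,\mathbf Eq^2$.*

*Proof.* (a) The rows of $DW^{1/2}$ and those of $FW^{1/2}$ have the same Gram matrix. An orthogonal map of their joint span takes one family to the other. Extend it by the identity.

(b) For $\epsilon>0$ the sequence $w_t/(q+\epsilon)$ is a trajectory. Hence the time average of $\sigma(w_t)$ is at most $J_*q^2$. By the ergodic theorem its expectation is $\mathbf E\sigma(w_0)$. □

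The equation $Dw_{t+1}=Fw_t$ depends only on the correlation function, since it says that $\mathbf E|Dw_1-Fw_0|^2=0$.

### 2.2. Correlation Functions of Bounded Processes

Let $\Gamma(m,n)$ be the least constant such that $\hat J_*\le\Gamma(m,n)J_*$ for all models of size $m$ and order at most $n$. Put $\Gamma(m)=\sup_n\Gamma(m,n)$.

Let $K(m)$ be the infimum of the numbers $K$ with the following property. For every $d$, every linear $Y:\mathbf R^d\to S_m$, and every correlation function $R$ with $\mathcal Y(R_0)\le I$, there is a stationary process with bounded sample paths and correlation function $R$ such that $\|Y(w_t)\|\le K$ for all $t$.

**Theorem 2.3.** *For every $m\ge1$,*

$$\frac{4m}{1+\sqrt m}\le\Gamma(m)\le K(m)^2<\infty,$$

*and $K(m)^2\le(4+o(1))\sqrt m$ as $m\to\infty$. The lower bound holds already for scalar models of order $2m$ with positive definite $\sigma$.*

In particular, if a model has any invariant at level $\gamma$, then the semidefinite program (4) supplies a quadratic invariant at every level above $K(m)^2\gamma$.

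The inequality $\Gamma(m)\le K(m)^2$ follows from Lemma 2.2. Both quantities are nondecreasing in $m$, since $Y$ can be padded with zeros. It is therefore enough to prove the upper bound for large $m$.

## 3. Sinusoidal Proof of the Upper Bound

This section reduces the bound on $K(m)$ to a sampling problem for positive semidefinite matrices, and then solves that problem.

### 3.1. Random Sinusoids

For $\xi=(\omega,u)\in[-\pi,\pi]\times\mathbf C^d$ put

$$s_t(\xi,\theta)=\sqrt2\,\operatorname{Re}\big(e^{i(\omega t+\theta)}u\big),\qquad A(\xi)=\big(Y(\operatorname{Re}u)^2+Y(\operatorname{Im}u)^2\big)^{1/2}.$$

If the phase $\theta$ is uniform, $s_t$ is a centered stationary process with correlation function $\operatorname{Re}(e^{i\omega t}uu^*)$.

By Herglotz's theorem, every correlation function has a representation

$$R_t=\int\operatorname{Re}(e^{i\omega t}uu^*)\,d\mu(\xi) \tag{5}$$

with a finite measure $\mu$. To obtain it, take the density of the matrix spectral measure with respect to its trace, and let $u$ run through the columns of the square root of that density. Setting $t=0$ gives $\int A^2d\mu=\mathcal Y(R_0)$.

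The identity $Y(s_t(\xi,\theta))^2+Y(s_t(\xi,\theta+\pi/2))^2=2A(\xi)^2$ implies $\pm Y(s_t)\le\sqrt2A$. Hence, for any $g_j\ge0$ and any phases,

$$\sup_t\Big\|Y\Big(\sum_jg_js_t(\xi_j,\theta_j)\Big)\Big\|\le\sqrt2\,\Big\|\sum_jg_jA(\xi_j)\Big\|. \tag{6}$$

### 3.2. Discarding Overlapping Samples

The next lemma keeps the norm of a sparse random sum close to the norm of one term.

**Lemma 3.1.** *Let $X_1,\dots,X_N\in S_m$ be independent, with $0\le X_j\le I$ and $N\,\mathbf EX_j\le\eta I$, where $\eta\le1/4$. Given $\tau>0$, call $j$ accepted if*

$$\operatorname{tr}[X_j(X_1+\dots+X_{j-1})]\le\tau.$$

*Put $\bar X_j=X_j$ for accepted $j$, and $\bar X_j=0$ otherwise. Then $\|\sum\bar X_j\|\le1+\Delta$, where $\Delta\ge0$ and*

$$\mathbf E\Delta^4\le(12\eta+2\tau)\,m\eta^2 .$$

*Proof.* Let $G_j=[\bar X_1^{1/2}\ \cdots\ \bar X_j^{1/2}]$, and let $Q_j$ be $G_j'G_j$ with its diagonal blocks replaced by zeros. Then $G_j'G_j\le I+Q_j$. Since $\sum\bar X_j=G_NG_N'$, we can take $\Delta=\|Q_N\|$. By independence,

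$$\mathbf E\operatorname{tr}Q_j^2\le\sum_{k\ne l}\operatorname{tr}[\mathbf EX_k\,\mathbf EX_l]\le\beta,\qquad \beta=m\eta^2 .$$

Write

$$Q_j=\begin{bmatrix}Q_{j-1}&z_j\\ z_j'&0\end{bmatrix},\qquad z_j=G_{j-1}'\bar X_j^{1/2}.$$

Squaring and taking the squared Hilbert–Schmidt norm gives

$$\operatorname{tr}Q_j^4=\operatorname{tr}Q_{j-1}^4+4\operatorname{tr}[Q_{j-1}^2z_jz_j']+2\operatorname{tr}(z_j'z_j)^2. \tag{7}$$

In particular $\mathbf E\operatorname{tr}Q_j^4\le\varphi$ for all $j$, where $\varphi=\mathbf E\operatorname{tr}Q_N^4$.

The acceptance rule gives $\operatorname{tr}z_j'z_j\le\tau$. So the last terms in (7) sum to at most $2\tau\sum_j\operatorname{tr}z_j'z_j=\tau\operatorname{tr}Q_N^2$.

Given $X_1,\dots,X_{j-1}$, the conditional expectation of $z_jz_j'$ is at most

$$\frac\eta NG_{j-1}'G_{j-1}\le\frac\eta N(I+Q_{j-1}).$$

Since $x^3\le(x^2+x^4)/2$ for real $x$, it follows that

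$$\mathbf E\operatorname{tr}[Q_{j-1}^2z_jz_j']\le\frac\eta N\cdot\frac{3\beta+\varphi}2 .$$

Summing (7) yields $\varphi\le6\eta\beta+2\eta\varphi+\tau\beta$. As $2\eta\le1/2$ and $\mathbf E\Delta^4\le\varphi$, the claim follows. □

### 3.3. The Sampling Law

**Lemma 3.2.** *Let $\mu$ be a nonzero finite measure on a space $\Xi$. Let $A:\Xi\to S_m$ be measurable, with $A\ge0$ and $\int A^2d\mu\le I$. For large $m$ and $N=\lceil\sqrt m\,\rceil$ there are random points $\xi_1,\dots,\xi_N$ and random weights $g_j\ge0$ such that*

$$\mathbf E\sum_jg_j^2\psi(\xi_j)=\int\psi\,d\mu\quad\text{for all }\psi\in L^1(\mu), \tag{8}$$

$$\mathbf E\Big\|\sum_jg_jA(\xi_j)\Big\|^2\le(2+o(1))\sqrt m. \tag{9}$$

*The term $o(1)$ depends only on $m$.*

*Proof.* We split $A$ into a part with large eigenvalues, whose samples rarely overlap, and a part with small eigenvalues, whose samples concentrate. Set

$$\epsilon=(\log m)^{-1},\qquad\delta=(\log m)^{-3},\qquad\tau=m^{-1/4}.$$

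*Splitting.* Define $h>0$ by $h^2=\operatorname{tr}A^2+m/\mu(\Xi)$, so that $m\le\int h^2d\mu\le2m$. Write $A=H+L$, where $H$ is the spectral part of $A$ with eigenvalues above $\delta h$. Then

$$A^2=H^2+L^2,\qquad0\le L\le\delta hI,\qquad\delta hH\le H^2,\qquad\operatorname{tr}H\le h/\delta .$$

Introduce the commuting constant matrices

$$B=\Big(\int L^2d\mu\Big)^{1/2},\qquad C=\big((1+\epsilon)I-B^2\big)^{1/2}.$$

They satisfy $\epsilon I\le C^2\le2I$ and $\int H^2d\mu\le C^2$. Put $\tilde H=C^{-1/2}HC^{-1/2}$. By the Cauchy–Schwarz inequality, $\operatorname{tr}\tilde H^2\le\operatorname{tr}[C^{-2}H^2]$. Hence

$$\operatorname{tr}\tilde H^2\le h^2/\epsilon,\qquad\int\operatorname{tr}\tilde H^2d\mu\le m .$$

*Sampling.* Let $f=(\operatorname{tr}\tilde H^2+\epsilon h^2)^{1/2}$ and $s=\int f^2d\mu$. Then

$$\sqrt\epsilon\,h\le f\le\sqrt{2/\epsilon}\,h,\qquad\epsilon m\le s\le(1+2\epsilon)m .$$

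Draw $\xi_1,\dots,\xi_N$ independently from the probability measure $f^2\mu/s$. Put $\lambda=\sqrt{s/N}$ and $a_j=\lambda/f(\xi_j)$. Thus

$$\lambda^2\le(1+2\epsilon)\sqrt m,\qquad N\,\mathbf Ea_j^2\psi(\xi_j)=\int\psi\,d\mu. \tag{10}$$

*Large eigenvalues.* Let $X_j=\tilde H(\xi_j)/f(\xi_j)$, so that $a_jH(\xi_j)=\lambda C^{1/2}X_jC^{1/2}$. We have $0\le X_j\le I$ and $\operatorname{tr}X_j\le1/(\epsilon\delta)$. Using $hH\le H^2/\delta$,

$$N\,\mathbf EX_j=\frac Ns\int f\tilde H\,d\mu\le\frac{N\sqrt{2/\epsilon}}{s\delta}\,C\le\eta I,\qquad\eta=\frac4{\epsilon^{3/2}\delta\sqrt m}.$$

Apply Lemma 3.1. Since $m\eta^2=16(\log m)^9$, we get $\mathbf E\Delta^4=o(1)$.

Let $p_j(\xi)$ be the probability that $j$ is accepted when $\xi_j=\xi$. By Markov's inequality, for every $\xi$,

$$p_j(\xi)\ge1-\kappa,\qquad\kappa=\frac\eta{\epsilon\delta\tau}=o(1).$$

Set $g_j=a_jp_j(\xi_j)^{-1/2}$ if $j$ is accepted, and $g_j=0$ otherwise. Then (8) follows from (10).

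*Small eigenvalues.* The matrices $L_j=a_jL(\xi_j)$ are independent and satisfy

$$0\le L_j\le\lambda\delta\epsilon^{-1/2}I,\qquad N\,\mathbf EL_j^2=B^2\le I .$$

From $(\mathbf EL_j)^2\le\mathbf EL_j^2$ we obtain $\sum\mathbf EL_j\le\sqrt N\,B$. By (2), the random variable $\Theta=\|\sum(L_j-\mathbf EL_j)\|$ satisfies $\mathbf E\Theta^2=o(\sqrt m)$.

*Adding the parts.* The preceding estimates give

$$\sqrt{1-\kappa}\,\sum_jg_jA(\xi_j)\le\lambda(1+\Delta)C+\sqrt N\,B+\Theta I .$$

The terms containing $\Delta$ and $\Theta$ have mean square norm $o(\sqrt m)$. Since $B$ and $C$ commute and $B^2+C^2=(1+\epsilon)I$,

$$\|\lambda C+\sqrt N\,B\|^2\le(1+\epsilon)(\lambda^2+N)\le(2+o(1))\sqrt m .$$

This proves (9). □

### 3.4. The Bounded Process

*Proof of the upper bound in Theorem 2.3.* Let $R\ne0$ and $\mathcal Y(R_0)\le I$. Apply Lemma 3.2 to the representation (5). Choose uniform phases $\theta_j$, independent of each other and of the samples, and put

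$$w_t=\sum_jg_js_t(\xi_j,\theta_j).$$

This process is stationary and has bounded sample paths. By (8) its correlation function is $R$. By (6) and (9), $\sup_t\|Y(w_t)\|\le q$, where $q$ does not depend on the phases and $\mathbf Eq^2\le(4+o(1))\sqrt m$.

It remains to make the bound deterministic. Put $\tilde q=(q^2+1)^{1/2}$ and $K^2=\mathbf E\tilde q^2$. Multiply the probability measure by the density $\tilde q^2/K^2$, and replace $w_t$ by $Kw_t/\tilde q$. The second moments are unchanged. The phases are still independent and uniform, so the process is still stationary. Now $\|Y(w_t)\|\le K$ for all $t$. □

One consequence is that every finite memory quadratic constraint on bounded signals follows from the static ones, up to the factor $K(m)^2$.

**Corollary 3.3.** *Let $\Phi(\omega)=\sum_k\Phi_ke^{-ik\omega}$ be a Hermitian trigonometric polynomial with real $m$-by-$m$ coefficients. Suppose that*

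$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\sum_kv_t'\Phi_kv_{t-k}\le\gamma$$

*for all sequences $v_t\in[-1,1]^m$. Then there is a constant diagonal $Z\ge0$ with $\operatorname{tr}Z\le K(m)^2\gamma$ and $\Phi(\omega)\le Z$ for all $\omega$.*

*Proof.* By the definition of $K(m)$, we have $\int u^*\Phi(\omega)u\,d\mu\le K(m)^2\gamma$ whenever $\int|u_i|^2d\mu\le1$ for all $i$. These $m$ constraints are strictly satisfied at $\mu=0$. Hence there are Lagrange multipliers, forming a diagonal matrix $Z\ge0$, such that

$$\int u^*(\Phi(\omega)-Z)u\,d\mu+\operatorname{tr}Z\le K(m)^2\gamma$$

for all finitely supported $\mu$. Take $\mu=0$, and then arbitrary point masses. □

## 4. Lower Bounds from Banks of Oscillators

The examples in this section use Kronecker's theorem. Call numbers $\zeta_k=e^{i\omega_k}$ *independent* if $\prod\zeta_k^{n_k}\ne1$ for every nonzero integer vector $(n_k)$. Their joint powers are then dense in the torus, so that

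$$\sup_{t\ge0}\Big|\operatorname{Re}\sum_kb_k\zeta_k^t\Big|=\sum_k|b_k|\qquad(b_k\in\mathbf C). \tag{11}$$

Thus one amplitude constraint, imposed for all time, bounds a sum of moduli. Its relaxation bounds only a sum of squares.

### 4.1. The Sharp Constant

**4.1.1. Oscillator Banks.** Let $M$ be an entrywise non-negative $m$-by-$r$ matrix with rows of unit length and no zero column. For independent $\zeta_1,\dots,\zeta_r$ consider the scalar model of order $2r$ with state $z\in\mathbf C^r$ given by

$$z_{t+1,k}=\zeta_kz_{t,k},\qquad M\operatorname{Re}z_t\in[-1,1]^m,\qquad\sigma(z)=|z|^2/2 .$$

The matrix $W=I_{2r}$ belongs to $\mathcal W$. Together with (11) this gives

$$\hat J_*\ge r,\qquad J_*=\tfrac12\max\{|g|^2:\ g\ge0,\ Mg\le\mathbf 1\}, \tag{12}$$

where the vector inequalities are entrywise and $\mathbf 1$ is the vector of ones.

The set $\mathcal W$ is bounded. Otherwise there would be a nonzero invariant $W\ge0$ with $\mathcal Y(W)=0$. Its range would be an invariant subspace on which $Y$ vanishes, which (11) excludes.

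**4.1.2. The Extremal Bank.** From now until Section 4.3, let $r=m$ and

$$M=\alpha\big(I+m^{-1/2}\mathbf 1\mathbf 1'\big),\qquad\alpha^{-2}=2+2m^{-1/2}. \tag{13}$$

The next result completes the proof of Theorem 2.3.

**Theorem 4.1.** *The bank (13) has $\hat J_*\ge m$ and $J_*\le(1+\sqrt m)/4$, and it has an invariant at every level above $J_*$. For every $T$ and $\epsilon>0$ its frequencies can be chosen so that $J_T\ge m/(1+\epsilon)^2$.*

*Proof.* The condition $Mg\le\mathbf 1$ says that $\|g\|_\infty+m^{-1/2}\|g\|_1\le1/\alpha$. Therefore

$$|g|^2\le\|g\|_\infty\|g\|_1\le\frac{\sqrt m}{4\alpha^2}=\frac{1+\sqrt m}2,$$

and (12) gives the first two bounds.

For $\gamma>J_*$, let $V(z)$ be the supremum of $\sum(\sigma(z_t)-\gamma)$ over the finite segments starting at $z$ which satisfy the constraints, including the empty segment. The cost is constant along each orbit. Hence $V(z)=0$ if $\sigma(z)\le\gamma$. If $\sigma(z)\ge\gamma$, the orbit eventually violates a constraint, and by compactness the time needed is bounded on bounded sets of such $z$. So $V$ is locally bounded, and its definition makes it an invariant at level $\gamma$.

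For the last claim, note that $MM'$ has unit diagonal and a common off-diagonal entry $\rho\in(0,1)$. Let $y\in\{-1,1\}^m$ have one common random sign with probability $\rho$, and independent random signs otherwise. Then $\mathbf Eyy'=MM'$. Let $\operatorname{Re}z$ and $\operatorname{Im}z$ be independent copies of $M^{-1}y$. The vector $z$ takes finitely many values, and has mean zero and covariance $I_{2m}$.

Choose independent $\zeta_k$ so close to $1$ that the orbit of every value of $z/(1+\epsilon)$ satisfies the constraints for $T$ steps. The mean and covariance are constant along this random orbit. So the two terms containing $V$ in the definition of $J_T$ cancel in expectation, and $J_T\ge m/(1+\epsilon)^2$. □

### 4.2. Stable Systems and Binary Signals

Undamped modes are not essential for the lower bound. Let $v_t\in[-1,1]^m$ be stationary, and put

$$x_t=M^{-1}v_t,\qquad e_{t,k}=x_{t,k}-2\cos(\omega_k)\,x_{t-1,k}+x_{t-2,k}.$$

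If $e_t=0$ almost surely, then almost every path has the form $x_t=\operatorname{Re}z_t$ for a trajectory $z_t$ of the bank. The time average of $|x_t|^2$ is then $\sigma(z_0)$. Hence

$$\mathbf E|e_0|^2=0\quad\Longrightarrow\quad\mathbf E|x_0|^2\le(1+\sqrt m)/4. \tag{14}$$

Let $R^\circ_t=M\operatorname{diag}(\cos\omega_kt)M'$. This is a correlation function, and $R^\circ_0$ has unit diagonal. A process $v$ with correlation function $R^\circ$ has $\mathbf E|e_0|^2=0$ and $\mathbf E|x_0|^2=m$.

**Example 4.2.** Consider the delay line $w_t=(v_t,v_{t-1},v_{t-2})$, whose only constraint is $v_t\in[-1,1]^m$, with cost $\sigma=|x_t|^2-\Lambda|e_t|^2$. The correlation function $R^\circ$ shows that $\hat J_*\ge m$ for every $\Lambda$.

Limit points of the empirical distributions of a trajectory are stationary laws. Hence $J_*$ is at most the maximum of $\mathbf E\sigma$ over the compact set of stationary laws with values in the cube. By compactness and (14), $\limsup_{\Lambda\to\infty}J_*\le(1+\sqrt m)/4$. So the lower bound of Theorem 2.3 is approached by finite impulse response systems with input constraints only.

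Now let $c(m)$ be the supremum of the numbers $c\in[0,1]$ with the following property. For every $m$-by-$m$ correlation function $R$ with $\operatorname{diag}R_0=\mathbf 1$, the sequence $cR_t+(1-c)\delta_{t0}I$ is the correlation function of a stationary process with values in $\{-1,1\}^m$.

**Theorem 4.3.** *We have $K(m)^{-2}\le c(m)\le(1+\sqrt m)/(4m)$. Hence $1/c(m)=(4+o(1))\sqrt m$.*

*Proof.* For $K>K(m)$ there is a stationary process $v_t\in[-1,1]^m$ with correlation function $R/K^2$. Replace its entries by conditionally independent signs with conditional means $v_{t,i}$. Expected products of distinct entries are unchanged, and the squares become $1$. This proves the first inequality.

Conversely, let a binary process $b_t$ have correlation function $cR^\circ_t+(1-c)\delta_{t0}I$. Choose distinct times $t_1,\dots,t_N$ with $|\zeta_k^{t_j}-1|\le1/N$ for all $j,k$. The process $N^{-1}\sum_jb_{t+t_j}$ is stationary and takes values in the cube. As $N\to\infty$ its correlation function tends to $cR^\circ$, because the second summand contributes $O(1/N)$ at each lag. A weak limit point is a stationary process in the cube with correlation function $cR^\circ$. By (14), $cm\le(1+\sqrt m)/4$. □

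### 4.3. Dependence on the Number of States

The following formula interpolates between the static logarithm and the square root.

**Theorem 4.4.** *Let $m\ge2$, $n\ge0$, and $u=4+\min\{m,n\}/\log m$. Then $\Gamma(m,n)$ lies between two absolute positive multiples of*

$$\log m\,\sqrt{u/\log u}.$$

*The lower bound holds for scalar models.*

*Proof.* *Upper bound.* For $n\ge m$ the expression is of order $\sqrt m$, and Theorem 2.3 applies. Let $n<m$ and $W\in\mathcal W$. Lemma 2.2(a) splits the associated process into two uncorrelated solutions of $Dw_{t+1}=Fw_t$.

The first is Gaussian and constant in time. By (1) and Lemma 2.2(b), it contributes at most $c_0J_*\log m$ to $\operatorname{tr}[PW]$.

Diagonalizing $U$ shows that the second has a representation (5) with at most $2n$ unit point masses $\xi_k$. Put $A_k=A(\xi_k)$. Then $\sum A_k^2\le I$, and so $\|\sum A_k\|\le\sqrt{2n}$. Let $b_k\in\{0,1\}$ be independent with mean $p\le1/2$. With independent uniform phases, the process $p^{-1/2}\sum b_ks_t(\xi_k,\theta_k)$ has the same correlation function as this second part.

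Write $b_k=1\{|g_k|>a\}$, where $g_k$ are standard Gaussian variables and $a^2\ge\log(1/p)/c_0$. Symmetrization, the contraction principle and (1) give

$$\mathbf E\Big\|\sum(b_k-p)A_k\Big\|^2\le4\,\mathbf E\Big\|\sum\operatorname{sgn}(g_k)b_kA_k\Big\|^2\le\frac4{a^2}\,\mathbf E\Big\|\sum g_kA_k\Big\|^2\le\frac{c_0\log m}{\log(1/p)} .$$

By (6) and Lemma 2.2(b),

$$\Gamma(m,n)\le c_0\Big(\log m+pn+\frac{\log m}{p\log(1/p)}\Big).$$

Take $p=(u\log u)^{-1/2}$ and use $n\le u\log m$.

*Lower bound.* The unit sphere of $\mathbf R^l$ has a $1$-net of at most $3^l$ points. For every $x$, some point $a$ of this net satisfies $a'x\ge|x|/2$.

As in [8, Theorem 4.8], use such a net as the constraints of a model of order zero, with $l=\lfloor\log_3m\rfloor$ and $\sigma(w)=|w|^2$. Then $J_*\le4$ and $\hat J_*\ge l$. Together with $\Gamma\ge1$, this proves the claim when $u$ is bounded by an absolute constant.

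For large $u$ put

$$r=\Big\lfloor\frac{\min\{m,n\}}4\Big\rfloor,\qquad l=\max\Big\{1,\Big\lfloor\frac{\log m}{4\log u}\Big\rfloor\Big\}\le r.$$

Form a bank of $r$ oscillators. One row of $M$ is $r^{-1/2}\mathbf 1'$. For each set of $l$ coordinates, add the entrywise absolute values of a net supported on that set.

There are at most $1+3^l\binom rl$ rows. For $l=1$ this is $1+3r\le m$. For $l\ge2$ we have $3er/l\le17u\log u\le u^3$, so there are at most $1+u^{3l}\le1+m^{3/4}\le m$ rows.

Let $g\ge0$ and $Mg\le\mathbf 1$. The $l$ largest entries of $g$ have Euclidean norm at most $2$, so every other entry is at most $2/\sqrt l$. Also $\|g\|_1\le\sqrt r$. Hence

$$|g|^2\le4+2\sqrt{r/l}\le6\sqrt{r/l}.$$

By (12) the gap is at least $\sqrt{rl}/3$, which has the required order. □

### 4.4. Other Relaxations

One might hope to recover a logarithmic gap by adding redundant constraints or by using non-quadratic invariants. The next theorem rules this out for every polynomial time method, unless P = NP.

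**Theorem 4.5.** *Consider scalar models with rational data and positive semidefinite $\sigma$.*

(a) *For every fixed $k>0$ it is NP-hard to distinguish $J_*=1$ from $J_*\le(\log m)^{-k}$.*

(b) *For every fixed $\epsilon\in(0,1)$, no polynomial time algorithm distinguishes $J_*=1$ from $J_*\le2^{-(\log m)^{1-\epsilon}}$, unless every problem in NP can be solved in quasi-polynomial time.*

A *label cover* instance is a bipartite graph with vertex sets $\mathcal U,\mathcal V$, edge set $E$ and no isolated vertices, together with alphabets $\Sigma_1,\Sigma_2$ and a possibly partial map $\pi_e:\Sigma_1\to\Sigma_2$ for each edge. A labelling satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to that of $v$. The *value* is the largest fraction of edges that one labelling satisfies.

Let $N$ be the size of the instance, alphabets included. Distinguishing value $1$ from value at most $\delta$ is NP-hard for $\delta=(\log N)^{-k}$, for every fixed $k$ [4]. For $\delta=2^{-(\log N)^{1-\epsilon}}$ it is NP-hard under quasi-polynomial reductions, by the PCP theorem and parallel repetition [12].

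The reduction below encodes the constraints by a linear subspace, as in [3], and decodes vectors of small $\ell^1$ norm, as in [2]. The new point is that (11) imposes the $\ell^1$ bound with only polynomially many amplitude constraints.

*Proof.* Pad $\Sigma_2$ so that there is a Hadamard matrix $\mathcal H$ of order $|\Sigma_2|$, with entries $\pm1$. Let $\mathcal X$ be the space of complex arrays $(x_{u,i},y_{v,l})$ such that

$$y_{v,l}=\sum_{i\in\pi_e^{-1}(l)}x_{u,i}\qquad\text{for all }e=(u,v)\in E,\ l\in\Sigma_2. \tag{15}$$

Identify $\mathcal U\times\Sigma_1$ with a cyclic group $\mathbf Z_r$, and give the index $(u,i)$ the weight $p_{(u,i)}=\deg(u)/|E|$.

The state consists of one element $(x^f,y^f)\in\mathcal X$ for each $f\in\mathbf Z_r$. At every step this element is multiplied by $\zeta_f=(a_f+ib_f)/(a_f-ib_f)$. Here $a_f,b_f$ are integers, and $a_f^2+b_f^2$ runs through the first $r$ primes congruent to $1$ modulo $4$. The $\zeta_f$ are independent by unique factorization of Gaussian integers.

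The constraints are

$$\Big|\operatorname{Re}\sum_fp_{j+f}\,x^f_{j+f}\Big|\le1\quad(j\in\mathbf Z_r),\qquad\big|\operatorname{Re}(\mathcal Hy^f_v)_l\big|\le1\quad(\text{all }f,v,l).$$

The cost is $\sigma=\mathbf E_{f,e}|y_v^f|^2$, where $f$ and $e=(u,v)$ are uniform. It is constant along trajectories. In a rational basis of $\mathcal X$ the model is constructed in polynomial time, and $m\le N^{O(1)}$. The set $\mathcal W$ is bounded by the argument in Section 4.1.1.

Apply (11) to the constraints, and average the first family over $j$. Every trajectory satisfies

$$\mathbf E_{f,e}\|x^f_u\|_1\le1,\qquad|y^f_v|\le1. \tag{16}$$

In particular $J_*\le1$. If some labelling satisfies all edges, take its indicator array as the initial value for every $f$. All constraints then hold at all times, and $J_*=1$.

Now suppose that the value is at most $\delta$, and consider the initial state of any trajectory. For fixed $f$, label the vertices independently, with probabilities proportional to $|x^f_{u,i}|$ and $|y^f_{v,l}|$. Vertices with a zero vector get an arbitrary label. By (15), $\|y^f_v\|_1\le\|x^f_u\|_1$, and an edge with $x_u^f\ne0$ is satisfied with probability at least $|y^f_v|^2/\|x^f_u\|_1^2$.

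Hence the pairs $(f,e)$ with $\|x^f_u\|_1\le\Lambda$ contribute at most $\Lambda^2\delta$ to $\sigma$. By (16) and Markov's inequality, the other pairs contribute at most $1/\Lambda$. Taking $\Lambda=\delta^{-1/3}$ gives $J_*\le2\delta^{1/3}$. Since $\log m=O(\log N)$, both statements follow after adjusting $k$ and $\epsilon$. □

### 4.5. Discussion

Amplitude constraints do have a property that is valuable in system analysis: for time invariant models, the gap is bounded independently of the horizon and of the number of states. Time invariance is needed for this. A constant state, observed through one time varying constraint which runs through a net of the sphere, gives an unbounded gap with $m=1$.

In the classification of [8], however, the gap is a power gap. Three questions are not settled here. The first is whether some polynomial time method beats the exponent $1/2$; under the projection games conjecture [9], the reduction above shows that some positive power is unavoidable. The second is the exact value of $K(m)$ for finite $m$. The third concerns models in which binary variables are tied together by linear equations, which the upper bound does not cover.
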